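# NETWORKED RESTLESS BANDITS WITH DELAYED-DIFFUSED EXTERNALITY: REMOVING THE ERROR FLOOR ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider restless bandits in which each activation releases exposure that lingers and spreads over a graph. The existing guarantee, for the Propagation-Adjusted Index (PAI), contains residuals that further computation cannot reduce and that can be linear in the number $N$ of arms. We give a policy, Priced Local Planning (PLP), whose optimality gap under budget $M$ and discount $\gamma$ is at most $wM/(1-\gamma)+O(\sqrt N)+\varepsilon N$. Here $w$ is the amount by which an explicit coupling strength exceeds the spread of the arms' activation costs. Below this threshold $w=0$, so PLP is asymptotically optimal at a fixed positive coupling, with no condition on degrees, mixing or indexability. Its running time is linear in the size of the graph and quasi-polynomial in $1/\varepsilon$. The proof rests on a spanning-tree bound for the response of an optimal action to a perturbation. We also show that the term $wM$ has the right worst-case order unless NP = RP, and that PAI itself cannot meet our bound.

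## 1 INTRODUCTION

Restless multi-armed bandits (RMABs) describe a planner who may act on only $M$ of $N$ evolving units in each period (Whittle, 1988). When the budget is the only link between arms, Lagrangian policies lose $O(\sqrt N)$ in total in a range of settings (Brown & Smith, 2020; Zhang & Frazier, 2022; X. Zhang et al., 2025).

Network effects add a second link. Anonymous (2027) introduced RMABs with **delayed-diffused externality** (DDE-RMABs) and the PAI policy. Their main result, Theorem 2 there, bounds the gap of PAI by several errors with unspecified constants. Truncation and estimation errors can be made small. The decomposition, simultaneous-action and sensitivity-drift terms remain, and they form an **error floor**.

Two bodies of work bear on this floor. The first designs graph-aware bandit policies (Herlihy & Dickerson, 2023; H. Zhang et al., 2025), but does not give a vanishing gap per arm. The second proves that optimal decisions are local under random rewards or entropy regularization (Gamarnik et al., 2014; Gan et al.; Y. Zhang et al., 2023). Those results have no shared budget, and they restrict degrees or regularize the objective. We therefore ask:

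> *When can an efficient policy remove the error floor on an arbitrary graph under a hard budget?*

We answer this up to a factor depending on the discount, in the worst case. Our contributions are as follows.

- **An explicit bound whose floor can vanish.** Theorem 2 replaces the three residuals by one term $wM/(1-\gamma)$. It is zero when observed activation costs are sufficiently dispersed. Each arm's own dynamics, including its self-exposure, may be arbitrarily strong.
- **A second-order bound for fixed costs.** Under a margin condition, the floor is quadratic in the injection strength. The earlier estimate is linear.
- **Degree-free stability.** We show that exact, unregularized Bellman updates preserve weak interaction over every horizon, under a condition on row sums alone.
- **Lower bounds.** Reducing the floor by more than a discount-dependent factor is NP-hard. PAI can lose $\Omega(N)$ even without externality.

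## 2 DDE-RMABs

**Graph and exposure.** The matrix $P\ge0$ is doubly substochastic: its row and column sums are at most one. Its support is $E$. Arm $i$ has a state $s_i$ in a set of at most $S$ elements and an exposure $z_i\ge0$. Actions $a^t\in\{0,1\}^N$ satisfy $|a^t|:=\sum_i a_i^t\le M$, where $M\ge1$. With $\alpha\in[0,1)$ and $0\le\beta_i\le\beta_{\max}$, $\beta_{\max}>0$,
$$z^{t+1}=\alpha P^\top z^t+\beta(s^t)\odot a^t,\qquad s_i^{t+1}\sim\mathbb P_i(\cdot\mid s_i^t,a_i^t,z_i^t). \tag{1}$$
Transitions are conditionally independent across arms.

**Rewards and shocks.** Arm $i$ earns $r_i(s_i^t,a_i^t,z_i^t)+\xi_i^ta_i^t$. The activation shocks $\xi_i^t$ are exogenous, independent across arms and periods, and observed before acting, as in Rust (1987). Their laws may depend on $i$. A shock can be viewed as part of the arm's state, so this is still a DDE-RMAB. The choice $\xi\equiv0$ is allowed.

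Fix any $(s^0,z^0)$. We write $V^\pi$ for the expected $\gamma$-discounted reward, averaging also over $\xi^0$. Its supremum over all feasible, centralized, history-dependent policies is $V^\star$.

**Leakage.** Define
$$W_{ij}=\frac{\alpha\beta_{\max}P_{ij}}{1-\alpha P_{ii}}\quad(i\ne j),\qquad W_{ii}=0 .$$
Let $\delta>0$ be any upper bound on the row and column sums of $W$. These sums are at most $\alpha\beta_{\max}d_{\rm off}/(1-\alpha\max_iP_{ii})$, where $d_{\rm off}$ is the largest off-diagonal row or column sum of $P$. Put $Z=\max\{\|z^0\|_\infty,\delta/(1-\alpha)\}$.

## 3 PRICED LOCAL PLANNING

PLP replaces the budget by prices, solves the priced problem near each arm, and then restores feasibility.

### 3.1 OWN AND INCOMING EXPOSURE

Set $h=(1-\gamma)/8$ and $u=\delta/h$. Write $z=o+uv$, where
$$o^0=0,\qquad o_i^{t+1}=\alpha P_{ii}o_i^t+\beta_i(s_i^t)a_i^t .$$
From now on $s_i$ denotes the pair consisting of the intrinsic state and $o_i$. With $U=W/\delta$ and $g_i(s_i)=(1-\alpha P_{ii})o_i/\beta_{\max}\in[0,1]$, Eq. 1 becomes
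$$v^{t+1}=\alpha P^\top v^t+hU^\top g(s^t). \tag{2}$$
The box $[0,Z/u]^N$ is invariant under Eq. 2 for any doubly substochastic $P$ and $U$. Put $Z_1=\max\{1,Z/u\}$.

We write $x=(s,v)$ for a state, $y_i=(s_i,a_i)$, and $X=(y,v)$ for a state-action pair.

### 3.2 THE PRICED PROBLEM

The *surrogate model* replaces $P,U$ in Eq. 2 by sparse matrices $\hat P,\hat U$ from Lemma 1. It also replaces $\xi$ by smoothed shocks $\tilde\xi$, defined in Section 4. For a horizon $T$ and prices $\lambda\in\mathbb R^T$, let $V_T=0$ and
$$Q_t(x,a)=\sum_ir_i-\lambda_t|a|+\gamma\,\mathbb E[V_{t+1}(x_+)\mid x,a],\qquad V_t(x)=\mathbb E\max_{a\in\{0,1\}^N}\{\tilde\xi\cdot a+Q_t(x,a)\}. \tag{3}$$
The maximizer $a_t(x,\tilde\xi)$ is almost surely unique, because $\tilde\xi$ has a density.

### 3.3 PLP POLICY AND IMPLEMENTATION

The policy maintains a virtual copy $\hat x^t$ of the surrogate, with $\hat x^0=x^0$. Steering real arms by a virtual system is an idea of Hong et al. (2023).

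**Algorithm 1** Priced Local Planning

*Offline.* Sample $\hat P$ and $\hat U$. Simulate the online rule for every price vector on a grid, and keep the best vector.

*Online, for $t<T$:*

1. Observe $\xi^t$ and sample $\tilde\xi^t$ given $\xi^t$.
2. For each $i$, compute an estimate $\hat a_i^t$ of $a_t(\hat x^t,\tilde\xi^t)_i$ by Proposition 3.
3. Activate the first $\min\{M,|\hat a^t|\}$ arms with $\hat a_i^t=1$.
4. Advance $\hat x^t$ using all of $\hat a^t$. Draw each $\hat s_i^{t+1}$ given the observed $s_i^{t+1}$ from a maximal coupling of the two transition laws.

From time $T$ on, remain passive.

## 4 THEORETICAL ANALYSIS

This section states the results. Their proofs are in Appendix B.

**Approximation roadmap.** We compare four objects in turn:
$$\text{constrained optimum}\ \to\ \text{priced optimum}\ \to\ \text{virtual system}\ \to\ \text{real system}.$$
No step replaces the coupled value function by an additive one.

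**Standing assumptions.** We assume $|r_i|\le r_{\max}$ and $|\xi_i^t|\le r_{\max}$. For exposures in $[0,Z+\beta_{\max}/(1-\alpha)]$ we also assume the following.

1. Rewards are $L_r$-Lipschitz in exposure, with $L_r>0$. Kernels are $L_p$-Lipschitz in total variation, which is half the $\ell_1$ norm.
2. The second difference $f(z+\eta+\eta')-f(z+\eta)-f(z+\eta')+f(z)$ has size at most $L_r'|\eta\eta'|$ for rewards and $L_p'|\eta\eta'|$ for kernels.

The first condition is that of Anonymous (2027). The second is a counterpart, stated on the primitives, of their Assumption 5 on marginal values. Define
$$B=\frac{2r_{\max}+L_ru}{h},\qquad b=2(L_r+BL_p)u+(L_r'+BL_p')u^2,\qquad \chi=\frac{400\,b}{h^2}. \tag{4}$$
We call $\chi$ the *coupling strength*. It is $O(\delta)$ as $\delta\to0$, and it involves neither $N$ nor any degree.

**Smoothing width.** A number $w\in[0,\chi]$ is *admissible* if each $\xi_i$ can be coupled with a variable $\tilde\xi_i$ of density at most $1/\chi$ such that $0\le\tilde\xi_i-\xi_i\le w$. The couplings are independent across arms and periods.

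- The value $w=\chi$ is always admissible: add independent uniform noise on $[0,\chi]$.
- If the shocks have densities at most $1/\sigma$, then $w=(\chi-\sigma)_+$ is admissible. Take $\tilde\xi_i=\xi_i+wF_i(\xi_i)$, where $F_i$ is the distribution function. The new quantile function has slope at least $\sigma+w\ge\chi$.

Put $\varphi=1/\chi$, $\kappa=b/h$, $\theta=\varphi\kappa=h/400$ and $\rho=(1+h)^2$. Until Theorem 2 we assume $L_pu\le h$. If this fails, PLP is defined to be the passive policy.

**Lemma 1 (Sparse surrogate).** *Let $\|A\|_\square=\max_{p,q\in[-1,1]^N}p^\top Aq$. Given a doubly substochastic $P$ and an integer $d$, one can sample, in time $O(|E|+Nd^2)$, a doubly substochastic $\hat P$ with at most $d$ nonzero entries per row and column and $\mathbb E\|\hat P-P\|_\square\le3N/\sqrt d$.*

**Interaction matrices.** A change of a discrete coordinate ($s_i$, $a_i$ or $y_i$) has size one. A translation of a real coordinate $v_i$ has its absolute value as size. Summing over coordinates gives metrics $\mathsf d(x,x')$ and $\mathsf d(X,X')$.

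A symmetric matrix $K\ge0$ is an *interaction matrix* of a function if its mixed difference, under changes of sizes $\eta,\eta'$ in coordinates $c,c'$, is at most $K_{cc'}\eta\eta'$ in absolute value. This is required for $c\ne c'$, and also for $c=c'$ when that coordinate is real. We identify the indices $s_i$ and $y_i$, and write
$$\Gamma(K)=8\varphi(I-4\varphi K)^{-1}.$$

**Lemma 2 (Spanning-tree bound).** *Let $F:\{0,1\}^n\to\mathbb R$ have an interaction matrix $J$ with row sums at most $\kappa$. Suppose that flipping bit $k$ changes $f:\{0,1\}^n\to\mathbb R$ by at most $q_k$, where $\sum_kq_k\le\kappa$. Let $D$ be the set on which the maximizers of $\tilde\xi\cdot a+F(a)$ and $\tilde\xi\cdot a+F(a)+f(a)$ differ. Add a root $0$ with $J_{0k}=q_k$. Then for nonempty $I\subseteq[n]$,*
$$\Pr(D=I)\le\sum_{\mathcal T\text{ spanning tree of }I\cup\{0\}}\ \prod_{e\in\mathcal T}2\varphi J_e. \tag{5}$$
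*Consequently $\Pr(|D|=m)\le(2\mathrm e\theta)^m$ and $\Pr(l\in D)\le[q^\top\Gamma(J)]_l$.*

The function $F$ need not be a sum of pairwise terms, so the lemma applies to value functions.

**Proposition 1 (Expected maximization).** *If $Q(y,v)$ has an interaction matrix $K$ with row sums at most $\kappa$, then $V(s,v)=\mathbb E\max_a\{\tilde\xi\cdot a+Q(y,v)\}$ has interaction matrix*
$$(1+32\theta)\big(K+36\,K\Gamma(K)K\big).$$

The leading coefficient is close to one however strongly an arm's state affects its own action. Discounting can therefore absorb it.

Let dist be the distance between arms in the undirected support graph of $\hat P+\hat U$. Let $\|K\|_*$ be the largest row or column sum of $K_{cc'}(1+h)^{{\rm dist}(c,c')}$, with $0\cdot\infty=0$. This norm is submultiplicative.

**Theorem 1 (Uniform weak interaction).** *For all $T$, $\lambda$ and $t$, the functions $V_t$ and $Q_t+\lambda_t|a|$ are $B$-Lipschitz, and $Q_t$ has an interaction matrix with $\|K_t\|_*\le\kappa$. Let $X,X'$ be the optimal state-action pairs at $x,x'$ under a common shock. Then:*

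*(a) $\mathbb E\,\mathsf d(X,X')\le(1+h)\,\mathsf d(x,x')$.*

*(b) If $x,x'$ agree within distance $H$ of arm $i$, then $\Pr(a_i\ne a_i')\le Z_1(1+h)^{-H}$.*

Next let $\Lambda=B+r_{\max}+\chi$ and $\Phi(\lambda)=V_0(x^0)+M\sum_{t<T}\gamma^t\lambda_t$.

**Proposition 2 (Budget prices).** *Let $\lambda^\star$ minimize $\Phi$ on $[0,\Lambda]^T$. The optimal priced actions $\bar a^t$ satisfy*
$$\mathbb E|\bar a^t|\le M,\qquad\lambda_t^\star(M-\mathbb E|\bar a^t|)=0,\qquad{\rm Var}\,|\bar a^t|\le N\rho^{2t}/h .$$

We count arithmetic, evaluation of the primitives and sampling at unit cost. Implied constants depend only on the scalar parameters above, and not otherwise on $N$, $M$ or the graph.

**Proposition 3 (Local solver).** *Let $\varepsilon_0\in(0,1/2]$ and $\ell=\log(1/\varepsilon_0)$, and suppose $T$ and $\log d$ are $O(\ell)$. There are $\eta=\exp(-O(\ell^3))$ and a randomized routine of cost $\exp(O(\ell^6))$ with the following property. Given $i,t,x,\tilde\xi$ and $\hat\lambda\in[0,\Lambda]^T$ within $\eta$ of $\lambda\in[0,\Lambda]^T$ in sup norm, it returns $a_t(x,\tilde\xi)_i$ for prices $\lambda$ with probability at least $1-2\varepsilon_0$. The probability is over $\tilde\xi$ and the routine's randomness.*

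**Theorem 2 (End-to-end PLP bound).** *Under the standing assumptions, for every graph, budget, initial state, admissible $w$ and $\varepsilon\in(0,1/2]$, PLP always respects the budget and*
$$\boxed{\,V^\star-V^{\rm PLP}\ \le\ \frac{wM}{1-\gamma}+\frac{B}{h^{3/2}}\sqrt N+\varepsilon N.\,} \tag{6}$$
*Its total running time is $O(|E|)+N\exp(O(\log^6(1/\varepsilon)))$.*

**Corollary 1 (No error floor).** *If the shocks have densities at most $1/\chi$, the gap is at most $Bh^{-3/2}\sqrt N+\varepsilon N$. In particular, the gap is $o(N)$ in time $O(|E|)+N^{1+o(1)}$, and $O(\sqrt N)$ in quasi-polynomial time.*

This is Theorem 2 with $w=0$, taking $\varepsilon=1/\log N$ or $\varepsilon=N^{-1/2}$ for large $N$.

Without shocks, smoothing costs something only at near ties. Let $\Delta^\lambda_{i,t}(s)$ be the activation advantage of arm $i$ alone in intrinsic state $s$, under prices $\lambda$ and with exposure frozen at zero.

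**Corollary 2 (Second-order floor without shocks).** *Let $\xi\equiv0$ and $z^0=0$. Suppose that for all $T,\lambda,t$ and $\tau>0$, at most $C(\tau N+1)$ arms have a state with $|\Delta^\lambda_{i,t}(s)|\le\tau$. Run PLP with $\delta=\beta_{\max}/(1-\alpha)$ and with $\tilde\xi_i$ uniform on $[-\chi/2,\chi/2]$. Its gap is at most $C'(\beta_{\max}^2N+\sqrt N)+\varepsilon N$, where $C'$ is independent of $\beta_{\max},N,M,P$.*

For example, the condition holds when $\gamma<1/2$ and the arms form finitely many types, with fixed activation costs evenly spaced over a unit interval within each type. Indeed, $\Delta$ then decreases in the cost at rate at least $1-\gamma/(1-\gamma)$.

**Scope.** The bound is most useful when $M\gg\sqrt N$. It is a statement about what can be computed: the constants are conservative, and PLP is not proposed as a practical replacement for PAI.

## 5 LOWER BOUNDS

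**The floor is necessary above the threshold.** Hardness already holds for deterministic transitions and rewards linear in exposure.

**Theorem 3.** *Fix rational $\alpha,\gamma\in(0,1)$. There is $c=c(\gamma)>0$ such that the following holds for each fixed rational $\beta_{\max}\in(0,1]$. Consider instances on cubic graphs with $M=N$, $L_r=1$, $L_p=L_r'=L_p'=0$, $\delta=\alpha\beta_{\max}$, and shocks uniform on $[0,\sigma]$ for a fixed rational $0\le\sigma\le c\chi$. Unless NP = RP, no randomized polynomial-time policy has gap at most $c\chi M$ on all of them.*

Thus the floor disappears when $\sigma\ge\chi$, and has worst-case order $\chi M$ when $\sigma\le c\chi$.

**A different policy is necessary.** Take PAI with the single-arm dynamic program in Eq. 13 of Anonymous (2027).

**Proposition 4.** *For every $\gamma$, $M$ and $0\le\sigma\le\gamma(1-\gamma)/8$, there is an instance with $N=3M$, no exposure, and shocks uniform on $[0,\sigma]$, on which PAI loses at least $3\gamma M/8$.*

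The loss occurs because that program ignores future competition for the budget. For the same reason, its decomposition residual need not vanish at zero coupling, so the estimate in Eq. 8 of that paper needs an additional budget term.

## 6 CONCLUSION

The error floor in DDE-RMABs is governed by how cross-arm leakage compares with the dispersion of activation costs. Below an explicit threshold, local planning with budget prices is asymptotically optimal on every graph. Sufficiently far above it, a loss proportional to the coupling is computationally unavoidable.

## REFERENCES

Anonymous. Networked restless multi-armed bandits with delayed-diffused externality. Submitted to ICLR, 2027.

P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

D. Brown and J. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.

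D. Gamarnik, D. Goldberg, and T. Weber. Correlation decay in random decision networks. *Mathematics of Operations Research*, 2014. arXiv:0912.0338.

J. Gan, Y. Kanoria, and X. Zhang. Near-optimal decentralized algorithms for network dynamic optimization. Working paper.

C. Herlihy and J. Dickerson. Networked restless bandits with positive externalities. *AAAI*, 2023.

Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*, 2023.

J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901, 2023.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

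J. Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 1987.

G. Shephard. Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics*, 1974.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

H. Zhang, Z. Sun, and K. Wang. Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274, 2025.

X. Zhang and P. Frazier. Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853, 2022.

X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *POMACS*, 2023. arXiv:2211.17116.

## A RELATED WORK

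**Random rewards and locality.** The idea that random node rewards make optimal decisions local and tractable is due to Gamarnik et al. (2014). For static pairwise networks of degree $\Delta$ with uniform rewards, their Theorem 1 requires an edge-to-node reward ratio of order $\Delta^{-2}$. The row-sum condition of Lemma 2 requires order $\Delta^{-1}$. Gan et al. extend correlation decay to rewards revealed over time, with bounded degree and weak interaction across both edges and periods. Our setting has unrestricted degrees, strong Markov dynamics within arms, and a hard budget.

**Networked control.** Y. Zhang et al. (2023) propagate interaction matrices through an entropy-regularized Bellman operator. We borrow this closure strategy, and Proposition 1 supplies the step needed for exact maximization. Jackson & Lacker (2023) compare distributed and centralized diffusion control, with bounds that improve as degrees grow. Our bound also vanishes per arm on sparse graphs.

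## B DETAILED PROOFS

### B.1 Proof of Lemma 1

Each row $i$ makes $d$ independent draws. A draw selects column $j$ with probability $P_{ij}$, and selects nothing with the remaining probability. Let $P'$ give weight $1/d$ to each draw.

For sign vectors $p,q$, the variable $p^\top(P'-P)q$ is a sum of $Nd$ independent centered terms, each with range at most $2/d$. It is sub-Gaussian with variance proxy $N/d$. Maximizing over the $4^N$ pairs gives
$$\mathbb E\|P'-P\|_\square\le\sqrt{2(N/d)N\log4}\le2N/\sqrt d .$$

Each column's count has mean and variance at most $d$, so its expected excess over $d$ is at most $\sqrt d$. Deleting the excess draws gives $\hat P$ and removes expected mass at most $N/\sqrt d$. A row is sampled by sorting $d$ uniform variables and scanning it once. ∎

### B.2 Proof of Lemma 2

**Step 1: a polytope of shocks.** Let $a$ be the first maximizer. Fix one of the $2^{|I|}$ values of $a_I$, and condition on the shocks outside $I$. The best vector with this value of $a_I$ does not depend on $\tilde\xi_I$, so $a$ is now fixed.

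Write $a^A$ for $a$ with the bits in $A$ flipped. Put $\zeta_k=(1-2a_k)\tilde\xi_k$ for $k\in I$, and let $\zeta(A)$ and $q(A)$ denote sums over $A$. If $D=I$, then optimality of $a$ and of $a^I$ gives, for every $A\subseteq I$,
$$F(a^{I\setminus A})-F(a^I)-q(A)\ \le\ \zeta(A)\ \le\ F(a)-F(a^A).$$
These inequalities define a polytope $\mathcal C\subset\mathbb R^I$, which we may assume nonempty. By telescoping, the interval for $\zeta(A)$ has length at most
$${\rm cut}(A):=q(A)+\sum_{k\in A,\ l\in I\setminus A}J_{kl}.$$

**Step 2: its volume.** Every $\zeta\in\mathcal C-\mathcal C$ satisfies $|\zeta(A)|\le{\rm cut}(A)$. For $p\in\mathbb R^I$, with $p_0=0$,
$$p\cdot\zeta=\int_0^\infty\big[\zeta(\{p>\tau\})-\zeta(\{p<-\tau\})\big]\,d\tau\le\sum_{\{k,l\}\subseteq I\cup\{0\}}J_{kl}|p_k-p_l| .$$
The right side is the support function of the zonotope
$$\mathcal Z=\sum_{\{k,l\}}[-J_{kl},J_{kl}]\,(\mathbf e_k-\mathbf e_l),\qquad\mathbf e_0=0 .$$
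Hence $\mathcal C-\mathcal C\subseteq\mathcal Z$.

The volume of a sum of segments in $\mathbb R^m$ is the sum of the absolute determinants of all $m$-element subsets of the segments (Shephard, 1974). The incidence vectors of $|I|$ edges have determinant $\pm1$ if the edges form a spanning tree, and $0$ otherwise. The Brunn–Minkowski inequality therefore gives
$${\rm vol}\,\mathcal C\le2^{-|I|}{\rm vol}(\mathcal C-\mathcal C)\le2^{-|I|}{\rm vol}\,\mathcal Z=\sum_{\mathcal T}\prod_{e\in\mathcal T}J_e .$$
The density of $\zeta$ is at most $\varphi^{|I|}$. Summing over $a_I$ proves Eq. 5.

**Step 3: summing over trees.** We use the standard tree count from cluster expansions. Give edge $e$ weight $2\varphi J_e$. There are $(m+1)^{m-1}$ labelled trees on $m+1$ vertices. Summing out leaves one at a time, the trees with a given root and $m$ further vertices in $[n]$ have total weight at most
$$\frac{(m+1)^{m-1}}{m!}(2\theta)^m\le(2\mathrm e\theta)^m .$$
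This bounds $\Pr(|D|=m)$. It also shows that all trees with a given root have total weight at most $2$.

A tree containing $0$ and $l$ consists of a path of some length $m\ge1$ between them, with a rooted tree at each of its $m+1$ vertices. Thus
$$\Pr(l\in D)\le\sum_{m\ge1}2^{m+1}(2\varphi)^m[q^\top J^{m-1}]_l=[q^\top\Gamma(J)]_l .\qquad∎$$

### B.3 Proof of Proposition 1

Fix changes of sizes $\eta,\eta'$ in coordinates $c,c'$. By subdividing translations we may assume $\eta,\eta'\le1$. Let bits $\omega,\omega'$ record whether the changes are made.

If $c=s_i$, put $Y=(\omega,a_i)$. If $c$ is real, put $Y=(\omega,a_*)$, where $a_*$ is an artificial action that $Q$ ignores. Give it an independent bounded shock of density at most $\varphi$; this only adds a constant to $V$. Define $Y'$ likewise.

Let $G(Y,Y')$ be the maximum, over the remaining actions, of $Q$ plus their shocks. Let $m$ be the largest absolute mixed difference of $G$ over its $\binom42^2=36$ rectangles.

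**Step 1: $m\le\kappa$.** Changing $Y$ changes $Q$ by a function of $Y'$ and the remaining actions. The oscillation of this function is at most the sum of row $c$ of $K$. The corresponding change of $G$ lies in the range between its minimum and maximum, which proves the claim.

**Step 2: the mean of $m$.** Fix a rectangle $Y_0,Y_1,Y_0',Y_1'$. For $j\in\{0,1\}$ put
$$f_j=Q(Y_1,Y_j',\cdot)-Q(Y_0,Y_j',\cdot),\qquad F_{\tau j}=Q(Y_0,Y_j',\cdot)+\tau f_j .$$
Let $a^{\tau j}$ maximize $F_{\tau j}$ plus the shocks. The maximum is piecewise linear in $\tau$, so
$$G(Y_1,Y_j')-G(Y_0,Y_j')=\int_0^1f_j(a^{\tau j})\,d\tau .$$
Since $|f_1-f_0|\le\eta\eta'K_{cc'}$, the absolute mixed difference on this rectangle is at most
$$\eta\eta'K_{cc'}+\int_0^1\sum_k\eta K_{cy_k}\mathbf 1\{a_k^{\tau0}\ne a_k^{\tau1}\}\,d\tau .$$

By convexity, Lemma 2 applies to $F=F_{\tau0}$ and $f=F_{\tau1}-F_{\tau0}$. Here $J$ is a principal submatrix of $K$ and $q_k=\eta'K_{c'y_k}$. The first term above is the same for all rectangles, so only the integrals need to be summed. This gives
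$$\mathbb Em\le\eta\eta'\,[K+36K\Gamma(K)K]_{cc'} . \tag{7}$$

**Step 3: the last two actions.** Condition on $G$, which is independent of the two shocks not yet used. By fixing a base point, write
$$G(Y,Y')=\psi(Y)+\psi'(Y')+R(Y,Y'),\qquad|R|\le m .$$
Let $Y_\omega$ and $Y'_{\omega'}$ be the optimal choices when $R$ is omitted. The full maximum is the sum of a function of $\omega$, a function of $\omega'$, the term $R(Y_\omega,Y'_{\omega'})$, and an error in $[0,2m]$.

The error is zero unless one of the two separate choices has margin at most $2m$. That event has probability at most $8\varphi m$, so the mean error lies in $[0,16\varphi m^2]$. The mixed difference of $R(Y_\omega,Y'_{\omega'})$ is a mixed difference of $G$, and so is at most $m$.

The conditional mean of the maximum therefore has absolute mixed difference at most $m+32\varphi m^2\le(1+32\theta)m$. Now apply Eq. 7. ∎

### B.4 Proof of Theorem 1

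Define a matrix $A$ from coordinates of $X$ to coordinates of $x_+$ by
$$A_{y_is_i}=1,\qquad A_{y_iv_j}=h\hat U_{ij},\qquad A_{v_is_i}=h,\qquad A_{v_iv_j}=\alpha\hat P_{ij},$$
with all other entries zero. Because $L_pu\le h$, its entries bound the effect of a unit change on each transition law and on each coordinate of $v_+$. Its row sums are at most $1+h$, and $\|A\|_*\le(1+h)^2$. In particular, armwise maximal coupling gives
$$\mathbb E\,\mathsf d(x_+,x_+')\le(1+h)\,\mathsf d(X,X'). \tag{8}$$

**Step 1: Lipschitz constants.** If $V_{t+1}$ is $B$-Lipschitz, then $Q_t+\lambda_t|a|$ has Lipschitz constant at most $hB+\gamma(1+h)B\le B$. The same then holds for $V_t$.

**Step 2: one transition.** Suppose $V_{t+1}$ has interaction matrix $K'$. We claim that $Q_t$ has interaction matrix $K^0+\gamma AK'A^\top$, where the only nonzero entries of $K^0$ are
$$K^0_{y_iv_i}=K^0_{v_iy_i}=2(L_r+BL_p)u,\qquad K^0_{v_iv_i}=(L_r'+BL_p')u^2 .$$

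View $\mathbb EV_{t+1}$ as a function of the transition laws $\mu_i$ and of $v_+$. A difference of two laws is their total variation distance times a difference of two probability measures. Hence $K'$ also bounds the mixed differences of this function, with total variation as size.

Two changes of $X$ always translate $v_+$ additively, by Eq. 2. If they belong to different arms, they affect different laws and the reward has zero mixed difference. Telescoping over coordinates then gives the bound $\gamma AK'A^\top$.

Suppose both changes belong to arm $i$. Let $\mu_{jk}$ be its four transition laws, for $j,k\in\{0,1\}$. Let $f_{jk}$ be the expected continuation value as a function of its next state. With $\nu=\mu_{11}-\mu_{10}-\mu_{01}+\mu_{00}$, the mixed difference of $\mu_{jk}f_{jk}$ equals
$$\nu f_{11}+(\mu_{10}-\mu_{00})(f_{11}-f_{10})+(\mu_{01}-\mu_{00})(f_{11}-f_{01})+\mu_{00}(f_{11}-f_{10}-f_{01}+f_{00}).$$
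The last three terms are bounded by the contributions to $AK'A^\top$ of the $(s_i,v)$, $(v,s_i)$ and $(v,v)$ blocks of $K'$. The first term is at most $B\|\nu\|_{\rm TV}$. By the standing assumptions, this term and the reward's mixed difference are together bounded by $K^0$. The claim follows.

**Step 3: induction.** Assume $\|K'\|_*\le(1+h)\kappa$, which holds for $V_T=0$. Since $\gamma=1-8h$,
$$\|K_t\|_*\le b+\gamma(1+h)^5\kappa\le h\kappa+\mathrm e^{-3h}\kappa\le\kappa .$$
By Proposition 1 and $\theta\le1/3200$, the function $V_t$ has an interaction matrix of norm at most
$$(1+32\theta)\Big(1+\frac{288\theta}{1-4\theta}\Big)\kappa\le(1+400\theta)\kappa=(1+h)\kappa .$$
This closes the induction.

**Step 4: actions.** Move from $x$ to $x'$ one coordinate at a time, in steps of size at most one. For a real coordinate, apply Lemma 2 directly. For $s_i$, pin $a_i$ before and after the change, apply Lemma 2 to the other actions, and sum over the four pinnings. Whenever $s_l=s_l'$, we obtain
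$$\Pr(a_l\ne a_l')\le\sum_c\mathsf d_c(x,x')\,[4K_t\Gamma(K_t)]_{cy_l},$$
where $\mathsf d_c$ is the size of the change in coordinate $c$. Moreover $\|4K_t\Gamma(K_t)\|_*\le32\theta/(1-4\theta)\le h$. Row sums give (a), and weighted column sums give (b). ∎

### B.5 Proof of Proposition 2

**Means.** The maximizers in Eq. 3 are almost surely unique, and difference quotients in $\lambda$ are bounded. Backward induction and dominated convergence give
$$\partial\Phi/\partial\lambda_t=\gamma^t(M-\mathbb E|\bar a^t|).$$
At $\lambda_t=\Lambda$, Theorem 1 and $|\tilde\xi_i|\le r_{\max}+\chi$ show that almost surely no arm is active. The derivative is then positive, so $\lambda_t^\star<\Lambda$. The first-order conditions give the first two claims.

**Variance.** By Eq. 8 and Theorem 1(a), the function $X\mapsto\mathbb E[|\bar a^t|\mid X^\tau=X]$ is $\rho^{t-\tau}$-Lipschitz. Reveal the states and then the shocks, period by period. To each martingale increment apply the Efron–Stein inequality: the variance is at most half the sum of the mean squared changes caused by resampling one independent input.

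- Resampling $\tilde\xi_i^\tau$ changes at most $1+|D|$ actions, where $D$ compares the maximizers with $a_i$ pinned to $0$ and to $1$. Lemma 2 gives $\mathbb E(1+|D|)^2\le2$.
- Resampling $s_i^\tau$ changes the conditional mean by at most $(1+h)\rho^{t-\tau}$.

Each increment thus has variance at most $N\rho^{2(t-\tau)}$. Their sum is at most $2N\rho^{2t}/(1-\rho^{-2})\le N\rho^{2t}/h$, using $h\le1/8$. ∎

### B.6 Proof of Proposition 3

**Step 1: restriction to a ball.** Give each arm an additional absorbing state $\dagger$ with $r_i=g_i=0$. The preceding proofs are unchanged. Choose $H=O(\ell)$ with $Z_1(1+h)^{-H}\le\varepsilon_0$. Replace $(s_j,v_j)$ by $(\dagger,0)$ for all arms farther than $H$ from $i$. By Theorem 1(b), this alters $a_i$ with probability at most $\varepsilon_0$.

The actions of arms in state $\dagger$ contribute separate additive terms and can be omitted. At most $n=(4d+1)^H=\exp(O(\ell^2))$ arms remain, and exposure reaches at most $(4d+1)^{H+T}$ vertices. In this restricted problem, $|\tilde\xi\cdot a+Q_t|\le R:=n\Lambda/h$.

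**Step 2: the routines.** We combine sparse sampling (Kearns et al., 2002) with an incremental search. Set
$$C_1=n+4n^2\varphi+1,\qquad C_0=n+2+(2R+1)C_1,\qquad\eta=\varepsilon_0C_0^{-T-1},\qquad\eta_t=\eta C_0^{T-t},$$
$$k=\lceil\log_2(1/\eta)\rceil,\qquad n_q=n(n+1)^{k+1},\qquad p=\eta/n_q,\qquad m=\lceil2R^2\eta^{-2}\log(2/p)\rceil .$$

- $\mathrm{Est}_t(x,a)$ returns $\sum_jr_j-\hat\lambda_t|a|$ plus $\gamma$ times an average of $m$ values. Each value is the output of $\mathrm{Max}_{t+1}$ on an independent sample of $(x_+,\tilde\xi)$, clipped to $[-R,R]$. We set $\mathrm{Max}_T=0$.
- $\mathrm{Max}_t(x,\tilde\xi)$ starts at $a=0$ and admits the arms one by one. At stage $j$ it considers the vectors supported on the first $j$ arms and within Hamming distance $k+1$ of the current vector. It moves to the one maximizing $\tilde\xi\cdot a+\mathrm{Est}_t(x,a)$. It returns the last vector and its estimated value.

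Every call uses fresh randomness, and $\mathrm{Max}_t$ makes at most $n_q$ calls.

**Step 3: accuracy.** We show by backward induction that each call of $\mathrm{Est}_t$ is within $\eta_t$ of $Q_t$ with probability at least $1-p$. For $t=T-1$ the error is at most $n\eta$. Assume the claim at $t$, and let $a^{(j)}$ be the exact maximizer among vectors supported on the first $j$ arms. Exclude the following events.

1. Some $a^{(j)}$ is farther than $k+1$ from $a^{(j-1)}$. These vectors either coincide or are the maximizers for the two pinnings of bit $j$. By Lemma 2, the probability is at most $n2^{-k}$.
2. At some stage, a competitor supported on the first $j$ arms is within $2\eta_t$ of $a^{(j)}$ in value. Then for some $l$, the best values with $a_l=0$ and with $a_l=1$ are within $2\eta_t$. Conditioning on all shocks except $\tilde\xi_l$, and summing over $j$ and $l$, bounds the probability by $4n^2\varphi\eta_t$. This is the isolation argument of Mulmuley et al. (1987).
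3. Some call is inaccurate. The probability is at most $n_qp=\eta$.

These events have total probability at most $C_1\eta_t$. Outside them, $\mathrm{Max}_t$ follows the vectors $a^{(j)}$ exactly and reports the maximum within $\eta_t$. Its clipped output therefore has bias at most $(1+2RC_1)\eta_t$.

Hoeffding's inequality bounds the sampling error of $\mathrm{Est}_{t-1}$ by $\eta$ with probability at least $1-p$. The price error is at most $n\eta$. The total is at most $C_0\eta_t=\eta_{t-1}$, which closes the induction.

The top-level call fails with probability at most $C_1\eta C_0^T\le\varepsilon_0$. Adding Step 1 gives $2\varepsilon_0$.

**Step 4: cost.** The numbers $\log(1/\eta)$ and $k$ are $O(\ell^3)$, so $\log(n_qm)=O(\ell^5)$. The recursion has depth $O(\ell)$, giving cost $\exp(O(\ell^6))$. ∎

### B.7 Proof of Theorem 2

**Step 0: the case $L_pu>h$.** Here $b>2Bh$, so $\chi>800B/h$. The support of $\tilde\xi_i$ lies in an interval of length $2r_{\max}+w$. The density bound forces $w\ge\chi-2r_{\max}\ge\chi/2\ge B+b$.

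Suppose all later actions are passive. The arms are then independent chains with deterministic exposures. One additional activation changes its own arm's discounted reward by at most $3r_{\max}/(1-\gamma)\le B$. It leaks total exposure at most $\delta$, so the other arms' exposures change by at most $\delta$ in $\ell_1$ at every later time. Their value changes by at most $(L_r+BL_p)\delta/(1-\gamma)\le b$.

Every feasible action thus has advantage at most $M(B+b)\le wM$ over the passive policy. Summing discounted advantages proves Eq. 6 in this case.

Now assume $L_pu\le h$. Let $\varepsilon_0$ be a sufficiently small constant multiple of $\varepsilon$. Choose the least $T$ with $\gamma^T\le\varepsilon_0$, and take $d=\lceil(6Z_1/\varepsilon_0)^2\rceil$. From a common state, the true and surrogate updates of $v$ differ in $\ell_1$ by at most
$$\mathcal E=Z_1\big(\|P-\hat P\|_\square+\|U-\hat U\|_\square\big),\qquad\mathbb E\,\mathcal E\le\varepsilon_0N .$$
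Condition on $\hat P,\hat U$. Use an $\eta$-grid of $[0,\Lambda]^T$, and let $\hat\lambda$ be a grid point within $\eta$ of $\lambda^\star$.

**Step 1: upper bound on the optimum.** Take any feasible policy in the true model, and sample $\tilde\xi$ alongside $\xi$. Since $\xi\le\tilde\xi$ and $V_{t+1}$ is $B$-Lipschitz,
$$\mathbb E\Big[\xi^t\cdot a^t+\sum_ir_i-\lambda_t^\star|a^t|+\gamma V_{t+1}(x^{t+1})\Big]\le\mathbb EV_t(x^t)+B\mathcal E .$$
Multiply by $\gamma^t$, sum over $t<T$, and use $|a^t|\le M$. Rewards from time $T$ on contribute $O(\varepsilon_0N)$. Therefore
$$V^\star\le\Phi(\lambda^\star)+O(\mathcal E+\varepsilon_0N).$$

**Step 2: the priced optimum.** Let $\bar X^t$ be the optimal priced process. By Proposition 2, its expected reward over $T$ periods, with shocks $\tilde\xi$ and without charges, equals $\Phi(\lambda^\star)$. Replacing $\tilde\xi$ by $\xi$ costs at most
$$w\sum_t\gamma^t\,\mathbb E|\bar a^t|\le\frac{wM}{1-\gamma}.$$

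**Step 3: the virtual system.** Run the online rule with prices $\hat\lambda$. Marginally, the virtual process $\hat X^t$ follows the surrogate dynamics. Couple it to $\bar X^t$ by common shocks and maximal couplings. Put $e_t=\mathbb E\,\mathsf d(\hat X^t,\bar X^t)$ and $e_{-1}=0$. Eq. 8, Theorem 1(a) and Proposition 3 give
$$e_t\le\rho e_{t-1}+2\varepsilon_0N .$$
Since $\gamma\rho\le1-6h$, we have $\sum_t\gamma^te_t=O(\varepsilon_0N)$. Proposition 2 also gives
$$\mathbb E(|\hat a^t|-M)_+\le e_t+\rho^t\sqrt{N/h}.$$

**Step 4: the real system.** Put $f_t=\mathbb E\,\mathsf d(X^t,\hat X^t)$ and $f_{-1}=0$. Real and virtual actions differ only on the discarded proposals. Hence
$$f_t\le(1+h)f_{t-1}+\mathcal E+e_t+\rho^t\sqrt{N/h}.$$
Using $1-\gamma(1+h)\ge7h$,
$$\sum_t\gamma^tf_t\le\frac{\sqrt{N/h}}{42h^2}+O(\mathcal E+\varepsilon_0N).$$
The one-period reward, including $\xi$, has Lipschitz constant at most $3r_{\max}+L_ru\le2hB$. The real system therefore earns at most $Bh^{-3/2}\sqrt N+O(\mathcal E+\varepsilon_0N)$ less than $\bar X$.

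**Step 5: selecting prices.** The grid has $n_g=\exp(O(\ell^4))$ points, and each defines a feasible policy. Simulate each policy for $T$ periods, $\lceil\varepsilon_0^{-2}\log(2n_g)\rceil$ times. Returns are $O(N)$, so the expected largest estimation error is $O(\varepsilon_0N)$ by the sub-Gaussian maximal inequality.

To save time, these simulations use $\hat P,\hat U$ for the real system as well. For any prices, the virtual process and the executed actions have the same law under either choice of real dynamics. We couple the two versions of the real system so that they share this virtual process, as follows.

For one arm, let $\hat\mu$ be the virtual transition law and let $\mu,\mu'$ be the two real laws. Use the maximal coupling that matches common mass and pairs the residual masses independently. This coupling is Lipschitz in $\mu$, with an absolute constant in total variation. Consequently, the two versions can be coupled with a common virtual transition so that an arm whose two states agree separates with probability $O(h|v_i-v_i'|)$. To avoid tracking this constant through the discount, we bound the resulting distance after $t$ periods crudely by $C_2^{\,t}\mathcal E$, for an absolute constant $C_2$.

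Accordingly, enlarge $d$ to $\lceil(6Z_1C_2^{\,T}/\varepsilon_0)^2\rceil$. We still have $\log d=O(\ell)$, so Proposition 3 and Steps 1–4 apply unchanged. The largest simulation bias over all prices is now $O(\varepsilon_0N)$ in expectation. The selected policy therefore loses $O(\varepsilon_0N)$ in expectation relative to $\hat\lambda$.

Averaging over $\hat P,\hat U$ and fixing the constant in $\varepsilon_0$ proves Eq. 6. Sparsification, price selection and planning take time $O(|E|)+N\exp(O(\ell^6))$. The real exposures are part of the observed state; if they must instead be tracked through Eq. 1, this adds one matrix-vector product per period. ∎

### B.8 Proof of Corollary 2

Write $\beta=\beta_{\max}$. The claim is trivial when $\beta$ exceeds a constant, so assume $\beta\le1$ and $L_pu\le h$. Then $\chi$, $\kappa$ and all exposures are $O(\beta)$, while $B$ and $Z_1$ are $O(1)$.

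Step 1 of B.7 still holds, because $\tilde\xi^t$ is centered and independent of the competing policy's actions. Steps 3–5 are unchanged. The loss in Step 2 becomes $\sum_t\gamma^t\,\mathbb E[\tilde\xi^t\cdot\bar a^t]$.

Consider the change in $Q_t$ caused by activating arm $i$. By Theorem 1, replacing the other arms by $\dagger$ and $v$ by $0$ alters it by at most $\kappa Z_1=O(\beta)$. What remains is a one-arm problem with exposures and shocks of size $O(\beta)$.

The exposure-free value function has oscillation at most $2r_{\max}/(1-\gamma)$ for all prices. Backward induction thus shows that the action values of the two one-arm problems differ by $O(\beta)$. So the change in $Q_t$ equals $\Delta_{i,t}^{\lambda^\star}(s_i)+O(\beta)$, uniformly in the other actions.

Except for $O(\beta N+1)$ arms, $\bar a_i^t$ is therefore determined by $\bar x^t$ and contributes zero. Each exceptional arm contributes at most $\chi/2$. The total loss is $O(\beta^2N+1)$. ∎

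### B.9 Proof of Theorem 3

By Berman & Karpinski (1999), there is $c_0>0$ for which the following problem is NP-hard. Given a cubic graph on $N$ vertices and a number $k$, distinguish maximum cut at least $k$ from maximum cut at most $k-c_0N$.

Let $P$ be one third of the adjacency matrix, let $z^0=0$, and write $\beta=\beta_{\max}$. Each arm's state contains a clock, stopped at time 3, and a bit recording its action at time 0. Activation injects $\beta$ at time 0 and nothing afterwards. At time 2, an arm whose bit is one earns $r_i=\alpha\beta-z_i$. All other values of $r_i$ are zero.

If the set $I$ is activated at time 0, these rewards sum to $\alpha\beta\,{\rm cut}(I)/3$. Shocks contribute between $0$ and $\sigma N/(1-\gamma)$. By Eq. 4, $\chi=800\alpha\beta/h^3$. A policy with gap at most $c\chi N$ therefore satisfies
$$\mathbb E[{\rm maxcut}-{\rm cut}(I)]\le\frac{2400\,c}{\gamma^2h^3}\Big(1+\frac1{1-\gamma}\Big)N\le\frac{c_0N}2$$
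for a sufficiently small $c(\gamma)$.

If the maximum cut is at least $k$, Markov's inequality gives ${\rm cut}(I)>k-c_0N$ with probability at least $1/2$. In the other case this never happens. Hence NP = RP. ∎

### B.10 Proof of Proposition 4

Take $M$ arms of each of three types. Each arm pays a prize at most once, when activated at a permitted time.

| Type | Prize | Permitted times | PAI score at time 0 when $\sigma=0$ |
|---|---|---|---|
| 1 | $1-\gamma/2$ | 0 | $1-\gamma/2$ |
| 2 | $1$ | 0, 1 | $1-\gamma$ |
| 3 | $1$ | 1 | $0$ |

Shocks alter each score by at most $\sigma/(1-\gamma)\le\gamma/8$. PAI therefore activates type 1 at time 0, and earns at most $M(1-\gamma/2+\gamma+\gamma/8)$. Activating type 2 and then type 3 earns at least $M(1+\gamma)$. The difference is at least $3\gamma M/8$. ∎

## C LIMITATIONS

The model must be known, and we assume second-order regularity in exposure. Removing the floor entirely requires dispersed shocks, and Theorem 3 shows that some further hypothesis of this kind is unavoidable. We do not determine the sharp dependence of the threshold on $1-\gamma$, or whether the running time can be made polynomial in $1/\varepsilon$. No experiments are reported.
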